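\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Optimal complexity exponents for high-dimensional Lipschitz FBSDEs coupled through their jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal exponent of $1/\varepsilon$ in the number of coefficient evaluations needed to solve, to accuracy $\varepsilon$, a high-dimensional forward-backward stochastic differential equation with jumps (FBSDEJ) whose jump coefficient depends on the backward variables. We assume Lipschitz coefficients, a Lipschitz decoupling field, and contractive dependence of the jumps on the jump integrand. The diffusion coefficient is independent of the backward variables, and the drift and driver are independent of the martingale integrands. As in the Euler scheme, one evaluation of the jump coefficient returns its dependence on the mark $e$.

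Let the L\'evy measure be non-atomic with Blumenthal--Getoor index $\alpha$, and let the coupling through small jumps have strength of order $|e|^\theta$. For $\theta>0$ the optimal exponent is $\max\{2,2\alpha/\theta\}$. A multilevel scheme attains it up to an arbitrarily small loss, on any time horizon and with constants independent of the dimension. No randomized algorithm has a smaller exponent, even if polynomial factors in the dimension are allowed. For $\theta=0<\alpha$ no polynomial bound exists.
\end{abstract}

\begin{keywords}
coupled forward-backward stochastic differential equations with jumps, parabolic integro-differential equations, curse of dimensionality, multilevel Picard approximation, lower bounds
\end{keywords}

\begin{AMS}
60H35, 65C30, 65C05, 65Y20, 60H10, 65M75
\end{AMS}

\section{Introduction}
This paper studies the intrinsic cost of solving a high-dimensional FBSDEJ in which the jumps of the forward process depend on the backward process. These systems represent parabolic integro-differential equations (PIDEs) whose nonlocal operator itself depends on the unknown function.

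FBSDEJs arise in the optimal control of jump diffusions and in finance \cite{TL,Situ}. Their solvability and their link with PIDEs are treated in \cite{BBP,Wu}. Time discretizations were analysed in \cite{BE} for decoupled equations with jumps, and in \cite{BZ} for coupled equations without jumps. Implementations on spatial grids become impractical as the dimension grows.

Deep learning methods avoid such grids. The deep BSDE method \cite{EHJ} was analysed for coupled equations in \cite{HL}, and neural schemes for PIDEs appear in \cite{Castro,JM}. Wang, Wang, Li, Gao and Fu \cite{WWLGF} proposed a deep FBSDE method that allows the jump coefficient to depend on the backward component. Under weak coupling they bound its error by a discretization term and the training loss. More recent work on coupled systems includes \cite{BF,FG}. An a posteriori estimate, however, does not say how much work is needed to make the error small.

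Polynomial bounds are known for other classes. Multilevel Picard methods \cite{EHJK} give them for BSDEs and decoupled FBSDEs \cite{HJKN,HN}, and a related method treats heat equations with gradient nonlinearities \cite{BDFJK}. With jumps, there are such bounds for linear PIDEs \cite{GS}, for PIDEs with a nonlinearity $f(t,x,u)$ \cite{NW,NNW}, and for McKean--Vlasov equations \cite{NNS}. In all these works the forward dynamics do not involve a backward solution. The negative result \cite{HN2} concerns one family of schemes. We know of no published polynomial upper bound, and no lower bound beyond the Monte Carlo one, for equations coupled through their jumps.

We prove matching upper and lower bounds on the exponent, for the class described in the abstract and in Section 3. Let $\alpha$ be the Blumenthal--Getoor index of a non-atomic L\'evy measure.
\begin{itemize}
\item Take a jump coefficient $\beta(t,x,y,e)$ as in \cite{WWLGF}, with the usual Lipschitz modulus $1\wedge|e|$. The optimal exponent is $\max\{2,2\alpha\}$. The Monte Carlo exponent $2$ therefore survives the coupling exactly when $\alpha\le1$.
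\item Let $\beta$ also depend on the jump integrand $U(e)$, with coupling modulus $(1\wedge|e|)^\theta$, $\theta>0$. The exponent is $\max\{2,2\alpha/\theta\}$, so every value in $[2,\infty)$ occurs.
\item For a constant modulus and $\alpha>0$, no algorithm has cost polynomial in the dimension and in $1/\varepsilon$.
\end{itemize}
The lower bounds hold for arbitrarily weak coupling. They apply to every method that learns the terminal function from its values and derivatives, including the training of the deep FBSDE method.

Several ingredients come from earlier work. The telescoping over Picard levels is that of \cite{EHJK}. Coarse time grids for fine levels were used in \cite{HJKN}, following \cite{Heinrich}. Compensators are sampled as in \cite{GS}, and short intervals are joined through the decoupling field as in \cite{Delarue,MWZZ}. Hiding information in a small region of a high-dimensional space is a classical device for oracle lower bounds \cite{NY}. We add an allocation of samples according to the size of each jump, a weighted norm that controls the insertion of jumps, and a recursive family of equations in which the forward process records a key that is expensive to compute.

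Section 2 presents the equations, the cost model and the scheme. Section 3 contains the assumptions and the main results. Weighted estimates are derived in Section 4 and applied to the scheme in Section 5. The lower bounds are proved in Section 6, and Section 7 contains concluding remarks.

\section{A multilevel scheme for nonlinear PIDEs and coupled FBSDEJs}

\subsection{Nonlinear PIDEs and coupled FBSDEJs}
We write $|\cdot|$ for Euclidean and Frobenius norms. Let $\lambda$ be a L\'evy measure on $E=\R^{d_0}\setminus\{0\}$, and put
\[
w(e)=1\wedge|e|,\qquad \alpha=\inf\Big\{p>0:\int_E w^p\,d\lambda<\infty\Big\}\in[0,2].
\]
Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson measure with intensity $\lambda(de)dt$, and $\tilde\mu$ its compensated version. For $(t,x)\in[0,T]\times\R^d$ we consider, in the filtration generated by the noise after time $t$,
\begin{equation}\label{fb}
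\left\{\begin{aligned}
X_s&=x+\int_t^s b(r,X_r,Y_r)dr+\int_t^s\sigma(r,X_r)dW_r\\
&\qquad+\int_t^s\!\!\int_E\beta(r,X_{r-},Y_{r-},U_r(e),e)\tilde\mu(de,dr),\\
Y_s&=g(X_T)+\int_s^Tf(r,X_r,Y_r)dr-\int_s^TZ_rdW_r-\int_s^T\!\!\int_EU_r(e)\tilde\mu(de,dr).
\end{aligned}\right.
\end{equation}
Here $X$ takes values in $\R^d$ and $Y$ in $\R$. A function $u$ with $Y_s=u(s,X_s)$ is called a decoupling field. For smooth $u$, It\^o's formula leads to the PIDE
\begin{multline*}
\partial_tu+\langle b(t,x,u),\nabla u\rangle+\tfrac12{\rm Tr}(\sigma\sigma^{\mathsf T}\partial_x^2u)+f(t,x,u)\\
+\int_E\big(u(t,x+\beta)-u(t,x)-\langle\nabla u,\beta\rangle\big)\lambda(de)=0,\qquad u(T,\cdot)=g,
\end{multline*}
where $\beta=\beta(t,x,u,v,e)$ and $v$ solves $v=u(t,x+\beta)-u(t,x)$. We always define $u$ through \eqref{fb}. The strength of the coupling through a jump with mark $e$ will be measured by a given Borel function $\ell:E\to(0,1]$.

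\subsection{Algorithms and their cost}
An algorithm knows $d$, $T$, $\lambda$, $\ell$ and the constants of Section 3, and it may draw random variables. It learns $b,\sigma,\beta,f,g$ through adaptively chosen evaluations. Its \emph{cost} is the expected number of evaluations. Arithmetic operations and random draws are not counted.

An evaluation of $\beta$ at $(t,x,y,v)$ returns the function $e\mapsto\beta(t,x,y,v,e)$. This is what one Euler increment requires, for instance in the scheme of \cite{WWLGF}. If $\beta=\beta_1(t,x,y)\beta_2(e)$ with $\beta_2$ known, it is one evaluation of the matrix $\beta_1$.

For a class $\mathcal P$ of equations, let $\mathrm{cost}(\varepsilon,d)$ be the least worst-case cost of approximating $u(0,0)$ with root mean square error at most $\varepsilon$, over the members of $\mathcal P$ of dimension $d$. The \emph{exponent} $p(\mathcal P)$ is the infimum of all $p$ for which there are $C,p'$ with
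\[
\mathrm{cost}(\varepsilon,d)\le Cd^{p'}\varepsilon^{-p}\qquad\text{for all }d\ge1,\ \varepsilon\in(0,1).
\]
If there is no such $p$, we put $p(\mathcal P)=\infty$.

\subsection{Multilevel approximations of coupled FBSDEJs}\label{sec:scheme}
Fix $q\ge1$ with $\int\ell^qd\lambda<\infty$. The parameters of the scheme are integers $K\ge2$, $J\ge1$, $j_*\ge1$ and a length $\tau\in(0,1]$. For $j\ge0$ put
\begin{gather*}
\eta_j=(2K)^{-j},\qquad N_j=\lceil\eta_j^{-q}\rceil,\qquad m_j(e)=\big\lceil\eta_j^{-2}(\ell(e)\vee\eta_j)^{2-q}\big\rceil,\\
E_*=\{\ell>\eta_{j_*}\},\qquad E_j=E_*\cup\{\ell\ge\eta_j\}.
\end{gather*}
These sets have finite measure. We also use a fictitious mark $\partial$ with $\ell(\partial)=1$, which serves the drift and the driver.

Divide $[0,T]$ into intervals of length at most $\tau$ and treat them backward in time. On an interval with right endpoint $t_1$, suppose that random functions $G^n$, $n\ge1$, approximating $u(t_1,\cdot)$ are available. On the last interval, $G^n=g$. The following construction is made for every starting point $(t_0,x)$ with $t_0$ in the interval. We shift time so that $[t_0,t_1]=[0,h]$, $h\le\tau$.

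For the solution started at this point, set
\begin{gather*}
F_t=\int_0^tf(s,X_s,Y_s)ds,\qquad S=(X,F),\qquad \xi=u(h,X_h)+F_h,\\
\bar b_t=(b,f)(t,X_t,Y_t),\qquad H_t(e)=\beta(t,X_{t-},Y_{t-},U_t(e),e).
\end{gather*}
Then $Y_t=\E[\xi\,|\,\mathcal F_t]-F_t$. In equations for $S$ we extend $\sigma$ and $\beta$ by a zero last row.

Every approximation is a measurable function of the noise $\omega=(W,\mu)$ and of an independent seed $\vartheta$, which is regarded as known at time $0$. The noise $\omega\oplus_t\omega'$ follows $\omega$ on $[0,t)$ and the increments of $\omega'$ afterwards. The noise $\omega+\delta_{t,e}$ has an extra atom at $(t,e)$. Let $\lfloor t\rfloor_N$ be the last point strictly before $t$ in the uniform grid of $[0,h]$ with $N$ steps, with $\lfloor0\rfloor_N=0$, and write $\langle t\rangle_n=\lfloor t\rfloor_{K^{2n}}$.

At level $0$ we set $S^0,\xi^0,\bar b^0,H^0$ equal to zero. We write $\Delta\xi^l=\xi^l-\xi^{l-1}$, and similarly for $\bar b$ and $H$. Level $n\ge1$ is defined in three steps.

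\emph{Step 1: the forward part.} Take one realization of each lower level. For $1\le l<n$ let $M_l=\eta_{n-1-l}^{-2}$. Draw independent uniform times $t_{l,i}\in[0,h]$ and an independent Poisson measure $\mu_l$ with intensity $M_l\lambda(de)ds$. Define $S^n=(X^n,F^n)$ by
\begin{equation}\label{fw}
\begin{aligned}
S^n_t={}&(x,0)+\int_0^t\sigma\big(\langle s\rangle_n,X^{n-1}_{\langle s\rangle_n}\big)dW_s+\sum_{l=1}^{n-1}\frac h{M_l}\sum_{i=1}^{M_l}\one_{t_{l,i}\le t}\,\Delta\bar b^l_{t_{l,i}}\\
&+\sum_{l=1}^{n-1}\Big(\int_0^t\!\!\int_{E\setminus E_l}\Delta H^l\,d\tilde\mu+\int_0^t\!\!\int_{E_l}\Delta H^l\,\big(d\mu-M_l^{-1}d\mu_l\big)\Big).
\end{aligned}
\end{equation}
Put $\xi^n=G^n(X^n_h)+F^n_h$, using an independent copy of $G^n$.

\emph{Step 2: the backward part.} For $l\le n$ take independent copies $(\omega_i,\vartheta_i)$ of the noise and of the seed of $\Delta\xi^l$, and form
\[
\mathcal A^l_t(m)=\frac1m\sum_{i=1}^m\Delta\xi^l(\omega\oplus_t\omega_i,\vartheta_i),\qquad
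\mathcal A^l_{t,e}(m)=\frac1m\sum_{i=1}^m\Delta\xi^l(\omega\oplus_t\omega_i+\delta_{t,e},\vartheta_i).
\]
Let $s_j(t,e)=t$ if $\ell(e)\ge\eta_j$, and $s_j(t,e)=\lfloor t\rfloor_{N_j}$ otherwise. For $e\in E\cup\{\partial\}$ set
\begin{equation}\label{Yn}
Y^n_t(e)=\sum_{j=0}^{n-1}\mathcal A^{n-j}_{s_j(t,e)}\big(m_j(e)\big)-F^n_{\langle t\rangle_n}.
\end{equation}
The output at the starting point is $\hat u^n(t_0,x)=Y^n_0(\partial)$. It depends on the seed only. For $e\in E\setminus E_*$ set
\begin{equation}\label{Un}
U^n_t(e)=\sum_{j=0}^{n-1}\one_{\ell(e)\ge\eta_j}\big(\mathcal A^{n-j}_{t,e}-\mathcal A^{n-j}_t\big)\big(m_j(e)\big).
\end{equation}
For $e\in E_*$, write $\hat x=X^n_{\langle t\rangle_n}$ and $\hat y=Y^n_t(e)$. Set $v_0=0$ and $U^n_t(e)=v_{nJ}$, where
\begin{equation}\label{inner}
v_i=\hat u^{\lceil i/J\rceil}\big(t,\hat x+\beta(t,\hat x,\hat y,v_{i-1},e)\big)-\hat y .
\end{equation}
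Each iteration uses an independent copy of $\hat u$, started at time $t$.

\emph{Step 3: the coefficients.} Set
\[
\bar b^n_t=(b,f)\big(t,X^n_{\langle t\rangle_n},Y^n_t(\partial)\big),\qquad
H^n_t(e)=\beta\big(\langle t\rangle_n,X^n_{\langle t\rangle_n},Y^n_t(e),U^n_t(e),e\big).
\]

These fields are predictable, and they are computed only at the points where they are needed. For $e\notin E_n$ we have $U^n=0$, and $Y^n_t(e)$ is a step function of $t$ that does not depend on $e$. Hence the integrals over $E\setminus E_l$ in \eqref{fw} are finite sums of Euler increments. The integrals over $E_l$ are finite sums over atoms.

\section{Assumptions and main results}
Fix $T>0$, $L\ge1$ and $\kappa\in(0,1)$.

\begin{assumption}\label{A1}
The coefficients are Borel functions with the following properties.
\begin{enumerate}
\item[\rm(i)] The functions $b,\sigma,f,g$ are $L$-Lipschitz in $(x,y)$ and bounded by $L$ at $(x,y)=(0,0)$.
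\item[\rm(ii)] We have $|\beta(t,0,0,0,e)|\le Lw(e)$ and
\begin{multline*}
|\beta(t,x,y,v,e)-\beta(t,x',y',v',e)|\\
\le Lw(e)|x-x'|+L(w\wedge\ell)(e)|y-y'|+\frac\kappa L\,\ell(e)|v-v'|.
\end{multline*}
\item[\rm(iii)] We have $|\sigma(t,x)-\sigma(s,x)|\le L(1+|x|)|t-s|^{1/2}$ and
\[
|\beta(t,x,y,v,e)-\beta(s,x,y,v,e)|\le L\big(w(e)(1+|x|+|y|)+|v|\big)|t-s|^{1/2}.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
There is a continuous function $u$ on $[0,T]\times\R^d$, which is $L$-Lipschitz in $x$ and satisfies $|u(t,0)|\le L$, such that for every $(t,x)$ the system \eqref{fb} has a square integrable solution with $Y_s=u(s,X_s)$.
\end{assumption}

A Lipschitz decoupling field is what weak coupling and monotonicity conditions are used to produce; see \cite{BZ,MWZZ} and \cite[Section 5]{WWLGF}. We do not require $T$ or the dependence on $y$ to be small.

Comparing the jumps of $Y$ and of $u(s,X_s)$ gives
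\begin{equation}\label{FK}
U_s(e)=u(s,X_{s-}+H_s(e))-Y_{s-}
\end{equation}
at the atoms of $\mu$. Both sides are predictable, so \eqref{FK} holds almost everywhere. The condition $\kappa<1$ makes it a contraction in $U_s(e)$.

\begin{theorem}[Dimension-free upper bound]\label{thU}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $q\ge1$ satisfy $\int(w^2+\ell^q)d\lambda\le\mathbf M$. For every $\delta>0$, $\varepsilon\in(0,1)$ and $(t,x)$, the scheme of Section \ref{sec:scheme}, with suitable parameters, returns $\hat u$ with
\[
\big(\E|\hat u-u(t,x)|^2\big)^{1/2}\le\varepsilon(1+|x|)\qquad\text{at cost at most}\qquad C\varepsilon^{-2q-\delta}.
\]
The constant $C$ depends only on $L,\kappa,\mathbf M,T,q,\delta$.
\end{theorem}

For $\theta\ge0$, let $\mathcal P_\theta$ be the class of all equations, in all dimensions $d$, that satisfy Assumptions \ref{A1} and \ref{A2} with $\ell=w^\theta$. Let $\mathcal P'_\theta$ be the subclass in which $\beta$ does not depend on $v$.

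\begin{theorem}[Optimal exponent]\label{thL}
Let $\lambda$ be a non-atomic L\'evy measure with index $\alpha$.
\begin{enumerate}
\item[\rm(i)] If $\theta>0$, then $p(\mathcal P_\theta)=\max\{2,2\alpha/\theta\}$.
\item[\rm(ii)] If $\theta\ge1$, then also $p(\mathcal P'_\theta)=\max\{2,2\alpha/\theta\}$.
\item[\rm(iii)] If $\alpha>0$, then $p(\mathcal P_0)=\infty$.
\end{enumerate}
The lower bounds remain valid if $b,\sigma,\beta,f$ are known to the algorithm and each evaluation of $g$ returns the germ of $g$ at the chosen point.
\end{theorem}

The germ determines all derivatives that exist at the point. A gradient-based training of the deep FBSDE method uses the germ of $g$ at one point per simulated path. Theorem \ref{thL} therefore bounds the total number of paths from below, whatever the architecture and the optimizer.

In Sections 4 and 5, $C$ denotes constants that depend only on $L,\kappa,\mathbf M,q$. Constants $C_*$ may also depend on $K$ and $j_*$. Neither kind depends on $d$, $n$, $\tau$ or the starting point.

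\section{Weighted estimates for functionals of the noise}
Inserting a jump, as in \eqref{Un}, is not a bounded operation in $L^2(\PP)$. It becomes one after a change of weight. Put $\psi=\ell^q\le1$ and
\[
R_t=\prod_{(s,e)\in\mu,\ s\le t}(1+\psi(e)),\qquad \|V\|^2=\E\big[R_h(\omega)|V|^2\big].
\]
For a random field $V_t(e)$ write $[V]^2=\int_0^h\int_E\|V_t(e)\|^2\lambda(de)dt$. For a functional $V(\omega,\vartheta)$ and an independent copy $\omega'$ of $\omega$, let
\begin{align*}
\mathcal M_t[V]&=\E\big[V(\omega\oplus_t\omega',\vartheta)\,\big|\,\omega\big],\\
\mathcal U_t[V](e)&=\E\big[V(\omega\oplus_t\omega'+\delta_{t,e},\vartheta)-V(\omega\oplus_t\omega',\vartheta)\,\big|\,\omega\big].
\end{align*}
We use the Mecke formula \cite[Theorem 4.1]{LP}: for nonnegative measurable $\Phi$,
\[
\E\sum_{(t,e)\in\mu}\Phi(t,e,\mu)=\E\int\!\!\int\Phi(t,e,\mu+\delta_{t,e})\lambda(de)dt.
\]

\begin{lemma}\label{lemW}
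\begin{enumerate}
\item[\rm(i)] For predictable $Z$ and $V$, and $s\le t$,
\[
\Big\|\int_s^tZ\,dW+\int_s^t\!\!\int_EV\,d\tilde\mu\Big\|^2\le C\int_s^t\Big(\|Z_r\|^2+\int_E\|V_r(e)\|^2\lambda(de)\Big)dr.
\]
\item[\rm(ii)] For every functional $V$ we have $\|V(\omega\oplus_t\omega',\vartheta)\|\le C\|V\|$ and
\[
\int_0^h\!\!\int_E\|V(\omega\oplus_t\omega'+\delta_{t,e},\vartheta)\|^2\psi(e)\lambda(de)dt\le C\|V\|^2.
\]
\item[\rm(iii)] If $\|V\|<\infty$, then $\mathcal M[V]$ is a martingale with jump integrand $\mathcal U[V]$, and
\[
\big[\mathcal U[V]\big]\le C\|V\|,\qquad \int_0^h\big\|\mathcal M_t[V]-\mathcal M_{\lfloor t\rfloor_N}[V]\big\|^2dt\le\frac{Ch}N\|V\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathbb Q$ have density $R_h/\E R_h$, and note that $1\le\E R_h\le e^{\mathbf M}$. Under $\mathbb Q$, the laws of $W$ and of the seed are unchanged, and $\mu$ is Poisson with intensity $(1+\psi)\lambda(de)dt$. Thus $\tilde\mu$ is the $\mathbb Q$-compensated measure plus $\psi\lambda(de)dt$. Now apply It\^o's isometry and the Cauchy--Schwarz inequality, using $\int\psi^2d\lambda\le\mathbf M$.

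(ii) We have $\E[R_h|\mathcal F_{t-}]\le e^{\mathbf M}R_{t-}$. The noise $\omega\oplus_t\omega'$ has the law of $\omega$ and the same value of $R_{t-}$. Hence the square of the first norm is at most $e^{\mathbf M}\E[R_{t-}V^2]\le C\|V\|^2$. By the same argument and the Mecke formula, the second expression is at most
\[
e^{\mathbf M}\,\E\Big[V^2\sum_{(t,e)\in\mu}R_{t-}\psi(e)\Big]=e^{\mathbf M}\,\E[V^2(R_h-1)].
\]
This also shows that the choice of a version of $V$ does not matter.

(iii) Let $\bar V=\E[V|\omega]$. Then $\mathcal M_t=\E[\bar V|\mathcal F_t]$ has a martingale representation with integrands $(Z,U)$. Let $\Phi$ be bounded, predictable and supported on a set of marks of finite measure. Computing $\E[\bar V\iint\Phi\,d\tilde\mu]$ once by the isometry and once by the Mecke formula gives
\[
\E\iint\Phi\,U\,d\lambda\,dt=\E\iint\Phi\,\mathcal U[V]\,d\lambda\,dt.
\]
So $U=\mathcal U[V]$. Since $R\wedge k$ is increasing, integration by parts gives
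\[
(R_h\wedge k)\mathcal M_h^2\ge\int_0^h(R_{t-}\wedge k)\big(2\mathcal M_{t-}d\mathcal M_t+d[\mathcal M,\mathcal M]_t\big).
\]
Take expectations and let $k\to\infty$. We obtain $\int_0^h\|Z_t\|^2dt+[U]^2\le C\|V\|^2$. The last inequality follows by applying (i) on each grid step and summing.
\end{proof}

Write $\varrho=1+|x|$. By \eqref{FK} and Assumption \ref{A1},
\begin{equation}\label{growth}
|U_t(e)|+|H_t(e)|\le Cw(e)(1+|X_{t-}|).
\end{equation}
Lemma \ref{lemW}(i), localization and Gr\"onwall's inequality then give a constant $C_0\ge1$, depending only on $L,\kappa,\mathbf M$, such that
\begin{equation}\label{reg}
\|S_t\|\le C_0\varrho,\qquad \|S_t-S_s\|\le C\varrho|t-s|^{1/2}.
\end{equation}

\section{Error and cost estimates for the multilevel scheme}
We first work on one interval.

\begin{lemma}[Error estimate]\label{lemE}
Suppose that, for all $n\ge1$ and $x'\in\R^d$,
\begin{equation}\label{Gerr}
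\big(\E|G^n(x')-u(t_1,x')|^2\big)^{1/2}\le K^{-n}(1+|x'|).
\end{equation}
For every $K$ one can choose $J$, then $j_*$, and then any sufficiently small $\tau$, depending only on $K,L,\kappa,\mathbf M,q$, such that for all $n\ge1$ and all starting points
\begin{equation}\label{uerr}
\big(\E|\hat u^n(t_0,x)-u(t_0,x)|^2\big)^{1/2}\le CK^{1-n}(1+|x|).
\end{equation}
\end{lemma}

\begin{proof}
Choose $J$ with $(\frac{1+\kappa}2)^J\le\frac1{2K}$. We prove by induction, for all starting points at once, that
\begin{equation}\label{ind}
\sup_t\|S^l_t-S_t\|\le C_0\varrho K^{-l}.
\end{equation}
For $l=0$ this is \eqref{reg}. Assume it for $l\le n$. By \eqref{Gerr} and the Lipschitz continuity of $u$,
\begin{equation}\label{xierr}
\|\xi^l-\xi\|\le C\varrho K^{-l}\quad(0\le l\le n),\qquad \|\Delta\xi^l\|\le C\varrho K^{1-l}\quad(1\le l\le n).
\end{equation}
The next three estimates are written for level $n\ge1$. They hold equally at the lower levels.

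\emph{The component $Y$.} Given $\omega$, the sum in \eqref{Yn} has mean
\[
\mathcal M_t[\xi^n]-\sum_{j<n}\big(\mathcal M_t-\mathcal M_{s_j(t,e)}\big)[\Delta\xi^{n-j}].
\]
Its $j$th term is an average of $m_j(e)$ conditionally independent samples. Moreover $m_j(e)=N_j$ whenever $\ell(e)<\eta_j$. Since $Y_t=\mathcal M_t[\xi]-F_t$, Lemma \ref{lemW} and \eqref{reg}, \eqref{ind}, \eqref{xierr} give
\begin{equation}\label{Yerr}
\Big(\frac1h\int_0^h\|Y^n_t(e)-Y_t\|^2dt\Big)^{1/2}\le C\varrho K^{1-n}\Big(1+\sum_{j<n}K^jm_j(e)^{-1/2}\Big).
\end{equation}
For $e=\partial$ no coarse grid is used and $m_j=\eta_j^{-2}$. In that case the same argument gives
\begin{equation}\label{Yd}
\sup_t\|Y^n_t(\partial)-Y_t\|\le C\varrho K^{1-n}.
\end{equation}
As $R\ge1$, this implies \eqref{uerr} at level $n$.

On $\{\ell\ge\eta_j\}$ we have
\begin{equation}\label{alloc}
\ell^2/m_j\le\eta_j^2\psi,\qquad m_j\le2\eta_j^{-2q}\psi.
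\end{equation}
Indeed, there $\eta_j^{-2}\ell^{2-q}\ge1$ and $\ell^{2-2q}\le\eta_j^{2-2q}$. On $\{\ell<\eta_j\}$ we have $m_j^{-1}\le\eta_j^q$. The integral of $(w\wedge\ell)^2$ over this set is at most $\mathbf M\eta_j^{2-q}$ if $q\le2$, and at most $\mathbf M$ if $q>2$. Hence $\int(w\wedge\ell)^2m_j^{-1}d\lambda\le C\eta_j^2$. Also $m_j^{-1}\le C_*\eta_j^2$ on $E_*$, and $\lambda(E_*)\le C_*$. Since $K^j\eta_j=2^{-j}$, Minkowski's inequality and \eqref{Yerr} yield
\begin{equation}\label{Yw}
\big[(w\wedge\ell)(Y^n-Y)\big]+\big[\one_{E_*}(Y^n-Y)\big]\le C_*\sqrt h\,\varrho K^{-n}.
\end{equation}

\emph{The component $U$ outside $E_*$.} By Lemma \ref{lemW}(iii), $U=\mathcal U[\xi]$. Therefore
\[
U^n-U=\mathcal U[\xi^n-\xi]-\sum_{j<n}\one_{\ell<\eta_j}\,\mathcal U[\Delta\xi^{n-j}]+\sum_{j<n}\mathcal R_j,
\]
where $\mathcal R_j$ is the sampling error of the $j$th term of \eqref{Un}. Multiply by $\ell\one_{E\setminus E_*}\le\eta_{j_*}$ and take the norm $[\,\cdot\,]$.

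The first term contributes at most $C\eta_{j_*}\varrho K^{-n}$. The $j$th term of the first sum contributes at most $C(\eta_j\wedge\eta_{j_*})\varrho K^{1-n+j}$. Outside $E_*$, the error $\mathcal R_j$ vanishes unless $j\ge j_*$. For such $j$, \eqref{alloc} and Lemma \ref{lemW}(ii) give $[\ell\mathcal R_j]\le C\eta_j\varrho K^{1-n+j}$. Summing over $j$, we find
\begin{equation}\label{Us}
\big[\ell\one_{E\setminus E_*}(U^n-U)\big]\le C2^{-j_*}\varrho K^{1-n}.
\end{equation}

\emph{The component $U$ on $E_*$.} Condition on everything except the copies of $\hat u$ in \eqref{inner}. The map $v\mapsto u(t,\hat x+\beta(t,\hat x,\hat y,v,e))-\hat y$ is a $\kappa$-contraction. Put $\hat\varrho=1+|\hat x|+|\hat y|$. By \eqref{FK}, the fixed point $\hat v$ satisfies
\[
|\hat v|\le C\hat\varrho,\qquad |\hat v-U_t(e)|\le C\big(|\hat x-X_{t-}|+|\hat y-Y_{t-}|\big).
\]
Let $\epsilon_i$ be the conditional $L^2$ distance from $v_i$ to $\hat v$, and let $l=\lceil i/J\rceil\le n$. We already have \eqref{uerr} at level $l$ for all starting points, so
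\[
\epsilon_i\le(\kappa+CK^{1-l})\epsilon_{i-1}+CK^{1-l}\hat\varrho.
\]
Except for boundedly many $l$, the first factor is at most $(1+\kappa)/2$. For those other $l$ the choice of $J$ gives $\epsilon_{lJ}\le\epsilon_{(l-1)J}/(2K)+C_*K^{-l}\hat\varrho$. It follows that $\epsilon_{nJ}\le C_*K^{-n}\hat\varrho$. With \eqref{reg}, \eqref{ind} and \eqref{Yw} we obtain
\begin{equation}\label{Ub}
\big[\one_{E_*}(U^n-U)\big]\le C_*\sqrt h\,\varrho K^{-n}.
\end{equation}

\emph{The forward step.} Combine Assumption \ref{A1} with \eqref{growth}, \eqref{reg}, \eqref{ind}, \eqref{Yd} and \eqref{Yw}--\eqref{Ub}. For $1\le l\le n$ this gives
\[
[H^l-H]+h\sup_t\|\bar b^l_t-\bar b_t\|\le\zeta\varrho K^{-l},\qquad \zeta:=CK2^{-j_*}+C_*\sqrt\tau.
\]
For $l=0$ the same bound follows from \eqref{growth} and \eqref{reg}.

Consider \eqref{fw} at level $n+1$. If the sums over $t_{l,i}$ and $\mu_l$ are replaced by their conditional means, the terms telescope to $\int_0^t\bar b^nds+\int_0^t\int_EH^nd\tilde\mu$. By the variance formulas for sample means and Poisson integrals, this replacement changes $S^{n+1}_t$ in norm by at most
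\[
\sum_{l=1}^n\eta_{n-l}\Big(h\sup_s\|\Delta\bar b^l_s\|+[\Delta H^l]\Big)\le C\zeta\varrho K^{1-n}.
\]
By Lemma \ref{lemW}(i), the telescoped integrals are within $C\zeta\varrho K^{-n}$ of the exact ones. The Brownian integral has error at most $C\sqrt h\,\varrho K^{-n}$. Thus $\sup_t\|S^{n+1}_t-S_t\|\le C\zeta\varrho K^{1-n}$. Choose first $j_*$ and then $\tau$ so that $C\zeta K^2\le1$. This proves \eqref{ind} for $l=n+1$.
\end{proof}

\begin{lemma}[Cost estimate]\label{lemC}
There is $C_1\ge2$, depending only on $L,\kappa,\mathbf M,q$, with the following property. Put $D=C_1(2K)^{2q}$ and assume $\tau J\lambda(E_*)\le1$. If $C_G\ge1$ and $G^n(x')$ costs at most $C_GD^n$ for all $n$ and $x'$, then $\hat u^n(t_0,x)$ costs at most $CC_GD^n$.
\end{lemma}

\begin{proof}
If a computation uses $\mathcal N$ evaluations, call $\E[R_h\mathcal N]$ its weighted cost. This dominates the cost, and Lemma \ref{lemW}(ii) applies to it with $V=\sqrt{\mathcal N}$.

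We show by induction that the path $S^l$ has weighted cost at most $C_GD^l$ for all starting points. This is trivial for $l=0$. Assume it for $l\le n$. Then $\Delta\xi^l$ has weighted cost at most $CC_GD^l$. Note that $\sum_j\eta_j^{-2q}D^{-j}\le2$. For $1\le l\le n$, and with $S^l$ already computed, each of the following has weighted cost at most $CC_GD^l$.
\begin{enumerate}
\item[(a)] One value of $\bar b^l_t$ or of $\hat u^l$. It uses $\eta_j^{-2}$ samples of level $l-j$ for each $j$.
\item[(b)] All grid values in \eqref{Yn}, together with the step function $H^l$ outside $E_l$. They use $N_j^2\le4\eta_j^{-2q}$ samples of level $l-j$, and at most $K^{2l}+\sum_{j<l}N_j$ evaluations of $\beta$.
\item[(c)] The remaining work for $H^l_t(e)$, integrated against $\lambda(de)dt$ over $[0,h]\times E_{l+1}$. For the samples in \eqref{Yn} and \eqref{Un}, use $m_j\le2\eta_j^{-2q}\psi$ from \eqref{alloc} and Lemma \ref{lemW}(ii). The iteration \eqref{inner} contributes at most $hJ\lambda(E_*)\sum_{l'\le l}CC_GD^{l'}$, by (a). The final evaluation of $\beta$ contributes at most $Ch\lambda(E_{l+1})\le CD^l$.
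\end{enumerate}
The work in (c) is a predictable function of $(t,e)$. Under $\mathbb Q$ the intensity of $\mu$ is at most $2\lambda$. Hence summing this work over the atoms of $\mu$, or of an independent Poisson measure with intensity $M\lambda(de)dt$, multiplies the bound in (c) by at most $2$, or by $M$, respectively.

Adding the costs of the lower paths and of $\sigma$, we find that $S^{n+1}$ has weighted cost at most
\[
CK^{2n+2}+CC_G\sum_{l\le n}\eta_{n-l}^{-2}D^l\le CK^{2n+2}+CC_GD^n.
\]
For $C_1$ large this is at most $C_GD^{n+1}$. The induction is complete, and (a) gives the assertion.
\end{proof}

\emph{Proof of Theorem \ref{thU}.}
Choose $K$ so large that $\log D/\log K\le2q+\delta$. Choose $J,j_*,\tau$ as in Lemma \ref{lemE}, with $\tau J\mathbf M\eta_{j_*}^{-q}\le1$, so that Lemma \ref{lemC} applies. Fix $n_0$ with $CK^{1-n_0}\le1$, where $C$ is the constant in \eqref{uerr}.

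On the last interval, $G^n=g$ satisfies the hypotheses of both lemmas. If they hold on an interval with left endpoint $t_0$, then $G^n=\hat u^{n+n_0}(t_0,\cdot)$ satisfies them on the preceding interval, with $C_G$ multiplied by $CD^{n_0}$. After at most $\lceil T/\tau\rceil$ intervals we obtain an approximation of $u(t,x)$ with error at most $K^{-n}(1+|x|)$. Its cost is at most a constant times $D^n$. Take the least $n$ with $K^{-n}\le\varepsilon$.
\endproof

\section{Lower bounds for arbitrary algorithms}
We construct equations in which $Y$ makes $N$ small hidden moves at $N$ consecutive jumps. The coupling writes these moves into separate coordinates of $X$. The terminal function contains a narrow bump at the resulting point, and the sign of this bump determines the value of the solution. To locate the bump, an algorithm must solve about $N^2$ subproblems of the same kind.

Throughout this section, $[y]_r$ denotes the projection of $y$ onto $[-r,r]$.

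\subsection{A prediction lemma}
Let $N\ge4$ be even and $a=1/(\sqrt N\log N)$. To each word in $\{\pm1\}$ of length less than $N$, attach an independent uniform variable $s(\cdot)\in[-1,1]$. For a \emph{block} $c\in\{\pm1\}^{2N}$ define its \emph{key} $\pi(c)\in\R^N$ and a number $\Theta(c)$ by
\[
\pi_i(c)=c_i\,s(c_1,\dots,c_{i-1}),\qquad \Theta(c)=a\sum_{i=1}^N\pi_i(c).
\]
Both depend only on the first $N$ letters of $c$. Given $s$, let $B(c)\in\{\pm1\}$ be independent bits with means $[\Theta(c)]_{1/2}$.

\begin{lemma}\label{lemP}
There is an absolute constant $\gamma_0\in(0,1)$ with the following property. If a deterministic procedure adaptively reads at most $N^2$ of the bits $B(c)$, and then outputs a block $\hat c$ and a vector $\hat\pi$, then
\[
\PP\big(|\hat\pi-\pi(\hat c)|\le\gamma_0\sqrt N\big)\le e^{-N}.
\]
\end{lemma}

\begin{proof}
Fix a word $c^*$ of length $N$. The coordinates of its key $\pi$ are independent and uniform on $[-1,1]$. Put $\Sigma_k=\pi_{2k-1}+\pi_{2k}$. Define $\Theta^0$ like $\Theta$, after changing the variables $s$ along $c^*$ so that each pair $(\pi_{2k-1},\pi_{2k})$ becomes $(0,\Sigma_k)$.

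If $c$ first differs from $c^*$ at position $i\le N$, then $\Theta(c)$ equals $a(\pi_1+\dots+\pi_{i-1}-\pi_i)$ plus terms that do not involve $\pi$. If $c$ begins with $c^*$, then $\Theta(c)=\Theta^0(c)$. In all cases $|\Theta(c)-\Theta^0(c)|\le2a$.

Let $\PP_0$ be the law under which $s$ is unchanged and the bits have means $[\Theta^0(c)]_{1/2}$. The $\chi^2$-divergence between two signs with means $p$ and $p_0$ is $(p-p_0)^2/(1-p_0^2)$, which here is at most $6a^2$. By conditioning on one bit at a time, the likelihood ratio of $s$ and the bits that are read has second moment at most $(1+6a^2)^{N^2}\le e^{6N}$ under $\PP_0$.

Under $\PP_0$, the output depends on $\pi$ only through $\Sigma$. The pair $((\pi_{2k-1})_k,\Sigma)$ has density at most $4^{-N/2}$, and $\Sigma$ lies in a cube of volume $4^{N/2}$. Hence $\PP_0(|\hat\pi-\pi|\le\gamma_0\sqrt N)$ is at most the volume of a ball of radius $\gamma_0\sqrt N$ in $\R^{N/2}$. This volume is at most $(6\gamma_0)^{N/2}$.

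By the Cauchy--Schwarz inequality and a union bound over $c^*$, the probability in the lemma is at most $2^Ne^{3N}(6\gamma_0)^{N/4}$. For small $\gamma_0$ this is at most $e^{-N}$.
\end{proof}

\subsection{A family of weakly coupled equations}
Fix $q>1$ and $q_0$ with $q\theta<q_0<\alpha$, and fix an integer $m\ge1$. Since $q_0<\alpha$, we have $\lambda(w>r')\ge(r')^{-q_0}$ for arbitrarily small $r'>0$. The measure $\lambda$ is non-atomic. So for arbitrarily large $\Lambda$ there are disjoint sets $A_+$ and $A_-$, each of measure $\Lambda/2$, on which
\[
w\ge w_0:=\Lambda^{-1/q_0},\qquad \ell=w^\theta\ge\Lambda^{-1/q}.
\]
Let $A=A_+\cup A_-$ and $\varsigma=\one_{A_+}-\one_{A_-}$. All limits below are taken along such $\Lambda\to\infty$, with $m$ fixed. Define
\begin{gather*}
N=2\Big\lfloor\frac{\Lambda T}{8m}\Big\rfloor,\quad M=2Nm,\quad r=\frac\kappa L\Lambda^{-1/q},\quad \rho=\frac{w_0}{4\Lambda},\quad \rho'=\frac{\rho w_0}4,\\
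\delta_m=\frac{\rho'}{8N},\qquad \delta_k=\frac{\gamma_0ra\sqrt N}{8m}\,\delta_{k+1}\quad(0\le k<m).
\end{gather*}
Then $\delta_k\le\delta_{k+1}/2$. For a constant $c_0>0$ independent of $\Lambda$,
\begin{equation}\label{d0}
\delta_0\ge c_0\,\Lambda^{-2-2/q_0-m/q}(\log\Lambda)^{-m}.
\end{equation}

\emph{The forward coefficients.} Take $b=\sigma=f=0$ and $x=(x_0,p,z)\in\R\times\R^M\times\R^M$, so that $d=2M+1$. For $1\le i\le M$ let
\[
\varphi_i(t,x)=\big(1-|x_0/\rho+\Lambda t-(i-1)|\big)^+.
\]
The components of $\beta$ are
\[
\beta_{x_0}=\rho\one_A(e),\qquad \beta_{p_i}=\rho'\varphi_i\,\varsigma(e),\qquad
\beta_{z_i}=\begin{cases}r\varphi_i\,\varsigma(e)\,[y]_{\rho'}&\text{if }\theta\ge1,\\ r\varphi_i\,\one_A(e)\,[v]_{\rho'}&\text{if }\theta<1.\end{cases}
\]
The vector $(\varphi_i)_i$ has norm at most $1$ and is $\sqrt2$-Lipschitz in $x_0/\rho+\Lambda t$. Hence, on $A$, the function $\beta$ is bounded by $w_0/2$ and is $w_0$-Lipschitz in $x$ and in $t$. It is $r$-Lipschitz in $y$ or in $v$, according to the case. So $\beta$ satisfies Assumption \ref{A1}, and for $\theta\ge1$ it does not depend on $v$.

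\emph{The hidden data.} A node of level $k\in\{0,\dots,m\}$ is a sequence of $k$ blocks. Its children are obtained by appending one block. Each node $\nu$ of level less than $m$ carries an independent copy of the data of Lemma \ref{lemP}. We denote the resulting keys and sums by $\pi_\nu,\Theta_\nu$, and we assign the bits of this copy to the children of $\nu$. The root $\emptyset$ has an independent fair bit $B(\emptyset)$. In this way every node $\nu$ has a bit $B(\nu)$.

\emph{The terminal function.} Suppose that all $p_i\ne0$. The signs $c_i$ of the $p_i$ form $m$ blocks $c^1,\dots,c^m$, and they select the nodes $\nu_k=(c^1,\dots,c^k)$. Put
\[
I_i=(c_{i+1}z_{i+1}-c_iz_i)/r\quad\text{if }\theta\ge1,\qquad I_i=z_i/r\quad\text{if }\theta<1.
\]
For $0\le k<m$ define
\[
\hat\pi_k(x)=\frac{(I_{2Nk+1},\dots,I_{2Nk+N})}{a\,\delta_{k+1}},\qquad
\chi_k(x)=\Big(1-\frac{|\hat\pi_k(x)-\pi_{\nu_k}(c^{k+1})|}{\gamma_0\sqrt N}\Big)^+,
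\]
and put $\chi_m=1$. Finally, let $\chi(p)=1\wedge(2\min_i|p_i|/\rho'-1)^+$ and
\begin{equation}\label{g}
g(x)=\chi(p)\sum_{k=0}^m\delta_kB(\nu_k)\chi_k(x),
\end{equation}
with $g=0$ if some $p_i=0$.

In each orthant of $p$, the map $z\mapsto I$ is $2/r$-Lipschitz. So $\delta_k\chi_k$ is $1/(4m)$-Lipschitz in $z$ for $k<m$. The sum in \eqref{g} is bounded by $2\delta_m$, so $g$ is $1/(2N)$-Lipschitz in $p$. Since $g$ vanishes near the boundaries of the orthants, it is $1/2$-Lipschitz on $\R^d$.

\begin{lemma}\label{lemS}
For large $\Lambda$, every realization of the hidden data gives an equation in $\mathcal P_\theta$, and in $\mathcal P'_\theta$ if $\theta\ge1$. Moreover, $u(0,0)/\delta_0-B(\emptyset)\to0$ in probability.
\end{lemma}

\begin{proof}
Regard $\beta$ as a map of $(x,y,U)\in\R^d\times\R\times L^2(\lambda)$ into $L^2(\lambda)$. Its Lipschitz constant in $x$ is at most $w_0\sqrt\Lambda$, which tends to $0$ because $q_0<2$. If $\theta\ge1$, its constant in $y$ is at most $r\sqrt\Lambda$, which tends to $0$ because $q<2$. If $\theta<1$, its constant in $U$ is at most $r\to0$. For large $\Lambda$, all three constants are therefore at most $1/(8\sqrt T+4)$.

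Give triples $(X,Y,U)$ the norm
\[
\max\Big\{\sup_s\|X_s\|_{L^2},\ \sup_s\|Y_s\|_{L^2},\ \|U\|_{L^2(\PP\otimes ds\otimes\lambda)}\Big\}.
\]
By It\^o's isometry, the forward integral is $1/4$-Lipschitz in this norm. The martingale closed by $g(X_T)$ and its jump integrand are $1/2$-Lipschitz in $X_T$. The contraction principle thus gives a unique solution of \eqref{fb} for every $(t,x)$.

Let $(\hat X,\hat Y,\hat U)$ satisfy the forward equation from $(t,\hat x)$, where $\hat Y$ is any square integrable martingale with jump integrand $\hat U$. The same two bounds give
\begin{equation}\label{apost}
\|Y_t-\hat Y_t\|_{L^2}\le|x-\hat x|+2\|g(\hat X_T)-\hat Y_T\|_{L^2}.
\end{equation}
Hence $u(t,x):=Y_t$ is $1$-Lipschitz in $x$, and $|u|\le\sup|g|\le1$. Uniqueness gives $Y_s=u(s,X_s)$. Then $u(t,x)=\E u(s,X_s)$ shows that $u$ is continuous in $t$. So Assumption \ref{A2} holds.

We now apply \eqref{apost} to an explicit candidate started at $(0,0)$. Let $c_1,c_2,\dots$ be the values of $\varsigma$ at the successive jumps with marks in $A$. They are independent fair signs. Let $\mathcal N_t$ count these jumps, and form the blocks $c^k$ and nodes $\nu_k$ from the first $M$ signs. Let $\bar B_k$ be the average of the bits of the $2^N$ children of $\nu_{k-1}$ whose last block has the same first $N$ letters as $c^k$. Put
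\[
\hat\xi=\delta_0B(\emptyset)+\sum_{k=1}^m\delta_k\big(B(\nu_k)-\bar B_k+\Theta_{\nu_{k-1}}(c^k)\big).
\]
With the hidden data fixed, let $\hat\xi_i=\E[\hat\xi\,|\,c_1,\dots,c_i]$ and $\hat Y_t=\hat\xi_{\mathcal N_t\wedge M}$.

This is a martingale, and its jump integrand $\hat U$ is $\varsigma(e)$ times a predictable process. By construction $\hat Y_0=\delta_0B(\emptyset)$. For $0\le k<m$ and $1\le i\le N$, the increment of $\hat Y$ at jump number $2Nk+i$ is exactly the $i$th coordinate of $a\delta_{k+1}\pi_{\nu_k}(c^{k+1})$. Also $|\hat Y|\le2\delta_m(2+aN)\le\rho'/2$, so the projections in $\beta$ do not act on $\hat Y$ or $\hat U$.

Let $\hat X$ solve the forward equation with $(\hat Y,\hat U)$. Its first coordinate is $\rho(\mathcal N_t-\Lambda t)$, so $\varphi_i=\one_{\mathcal N_{t-}=i-1}$ along $\hat X_{t-}$. The other coordinates have no compensator, because $\int\varsigma\,d\lambda=0$. On $\{\mathcal N_T\ge M\}$ we therefore have $p_i=\rho'c_i$ at time $T$. For the indices used in $\hat\pi_k$, the number $I_i$ is the increment of $\hat Y$ at jump $i$. Thus $\chi$ and all $\chi_k$ equal $1$ at $\hat X_T$, and
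\[
g(\hat X_T)-\hat Y_T=\sum_{k=1}^m\delta_k\big(\bar B_k-\Theta_{\nu_{k-1}}(c^k)\big).
\]
Now average over the hidden data as well. Given the signs and the variables $s$, the average $\bar B_k$ has mean $[\Theta]_{1/2}$ and variance at most $2^{-N}$. Moreover $|\Theta|\le aN$, and Hoeffding's inequality gives $\PP(|\Theta|>1/2)\le2e^{-(\log N)^2/8}$. Finally, $M\le\Lambda T/2$, so $\PP(\mathcal N_T<M)\le e^{-\Lambda T/8}$, and the residual is bounded on that event.

Hence $\E|g(\hat X_T)-\hat Y_T|^2$ decays faster than every power of $\Lambda$. The conclusion follows from \eqref{apost} and \eqref{d0}.
\end{proof}

\subsection{The number of evaluations}
\begin{lemma}\label{lemQ}
For large $\Lambda$, an algorithm with root mean square error at most $\delta_0/10$ on all these equations has cost at least $N^{2m}/10$ on one of them. This holds even if only $g$ is charged and evaluations return germs.
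\end{lemma}

\begin{proof}
Suppose not. Draw the hidden data at random, and stop the algorithm after $n_1=N^{2m}-1$ evaluations. By Markov's inequality, it is interrupted with probability at most $1/10$. By Chebyshev's inequality and Lemma \ref{lemS}, the sign of its output equals $B(\emptyset)$ with probability at least $1-\frac1{25}-\frac1{10}-o(1)$.

We compare this run with a modified one. Call a node of level $m$ \emph{open} once an evaluation point has selected it. Call a node of lower level open once $N^2$ of its children are open. In the modified run, each evaluation first updates the set of open nodes. It then returns the germ of \eqref{g} with the terms of the nodes that are not open deleted.

Opening the root requires $N^{2m}$ open nodes of level $m$, so the root is never opened. The bit $B(\emptyset)$ is independent of all other hidden data. The modified run therefore guesses it with probability at most $1/2$.

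The two runs agree until a point $x$ is evaluated for which some selected node $\nu_k$ is not open and
\begin{equation}\label{hit}
|\hat\pi_k(x)-\pi_{\nu_k}(c^{k+1})|\le\gamma_0\sqrt N.
\end{equation}
We bound the probability of this event in the modified run.

Fix a node $\nu$ of level less than $m$. Condition on the random draws of the algorithm and on all hidden data other than the copy attached to $\nu$. This determines whether $\nu$ is ever selected, since the copy has no influence before that time. As long as $\nu$ is not open, the answers depend on the copy only through the bits of the open children of $\nu$. There are fewer than $N^2$ of them. Lemma \ref{lemP}, applied to each of the $n_1$ evaluations, bounds the probability of \eqref{hit} at $\nu$, while $\nu$ is not open, by
\[
n_1e^{-N}\,\PP(\nu\text{ is selected}).
\]
At most $mn_1$ such nodes are selected. So the runs differ with probability at most $mn_1^2e^{-N}=o(1)$. This gives $1-\frac1{25}-\frac1{10}\le\frac12+o(1)$, a contradiction.
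\end{proof}

\emph{Proof of Theorem \ref{thL}.}
If $\theta>0$, then $\int\ell^qd\lambda<\infty$ for every $q>\alpha/\theta$. Theorem \ref{thU} therefore gives the upper bounds.

For the lower bounds, suppose that $\mathrm{cost}(\varepsilon,d)\le Cd^{p'}\varepsilon^{-p}$, with $p,p'\ge0$. Let $q>1$ satisfy $q\theta<\alpha$. In the family above, both $d$ and $N$ are of order $\Lambda$. Lemma \ref{lemQ} and \eqref{d0} yield, as $\Lambda\to\infty$,
\[
2m\le p'+p\,(2+2/q_0+m/q).
\]
Letting $m\to\infty$ gives $p\ge2q$. This proves (iii). It also proves the lower bounds in (i) and (ii) when $\alpha/\theta>1$.

It remains to show that $p\ge2$, which is Bakhvalov's classical argument \cite{Bakh}. Take $\sigma=d^{-1/2}I_d$ and $b=\beta=f=0$, with $d$ fixed. Let $g$ be a sum of $k^d$ congruent $1$-Lipschitz bumps, of height and width of order $1/k$, with separated supports in the unit cube and independent fair signs. Each bump contributes at least $c_dk^{-d-1}$ in absolute value to $u(0,0)$.

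An algorithm of cost at most $k^d/4$ leaves half of the signs unseen with probability at least $1/2$. Its root mean square error is then at least $c_d'k^{-1-d/2}$. Hence $p\ge2d/(d+2)$ for every $d$, and so $p\ge2$.
\endproof

\section{Concluding remarks}
For Lipschitz FBSDEJs coupled through their jumps, the complexity exponent is governed by the summability of the coupling modulus against the L\'evy measure. The mechanism is the same in both bounds. A layer of $N$ jumps, each of coupling strength $r$, passes on to the forward process the fraction $r$ of a perturbation of $Y$. Resolving this contribution takes about $N$ conditional expectations, with about $N$ samples each. For $r\approx N^{-\theta/\alpha}$ this gives the exponent $2\alpha/\theta$.

The scheme does not cover diffusion coefficients that depend on $Y$, or drivers that depend on $Z$ or on $\int U\gamma\,d\lambda$, both of which are allowed in \cite{WWLGF}. Our lower bounds apply to every larger class that contains the equations of Section 6. The results concern the number of coefficient evaluations, and they leave factors of size $\varepsilon^{-o(1)}$ undetermined. The constant in Theorem \ref{thU} grows rapidly with $T$ and $1/\delta$, and we make no claim about the practical efficiency of the scheme.

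\begin{thebibliography}{99}
\bibitem{Bakh} {\sc N. S. Bakhvalov}, {\em On the approximate calculation of multiple integrals}, J. Complexity, 31 (2015), pp. 502--516 (Russian original, 1959).
\bibitem{BBP} {\sc G. Barles, R. Buckdahn, and E. Pardoux}, {\em Backward stochastic differential equations and integral-partial differential equations}, Stoch. Stoch. Rep., 60 (1997), pp. 57--83.
\bibitem{BF} {\sc C. Bender and B. S. Flierl}, {\em A deep BSDE method for a class of strongly coupled FBSDEs}, arXiv:2609.29285 (2026).
\bibitem{BZ} {\sc C. Bender and J. Zhang}, {\em Time discretization and Markovian iteration for coupled FBSDEs}, Ann. Appl. Probab., 18 (2008), pp. 143--177.
\bibitem{BDFJK} {\sc T. Beretti, T. Do, A. Fern\'andez-Hern\'andez, A. Jentzen, and B. Kuckuck}, {\em Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality}, arXiv:2612.44687 (2026).
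\bibitem{BE} {\sc B. Bouchard and R. Elie}, {\em Discrete-time approximation of decoupled forward-backward SDE with jumps}, Stochastic Process. Appl., 118 (2008), pp. 53--75.
\bibitem{Castro} {\sc J. Castro}, {\em Deep learning schemes for parabolic nonlocal integro-differential equations}, arXiv:2103.15008 (2021).
\bibitem{Delarue} {\sc F. Delarue}, {\em On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case}, Stochastic Process. Appl., 99 (2002), pp. 209--286.
\bibitem{EHJ} {\sc W. E, J. Han, and A. Jentzen}, {\em Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations}, Commun. Math. Stat., 5 (2017), pp. 349--380.
\bibitem{EHJK} {\sc W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse}, {\em On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations}, J. Sci. Comput., 79 (2019), pp. 1534--1571.
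\bibitem{FG} {\sc C. Feng and C. Garry}, {\em A posteriori error estimates for fully coupled McKean--Vlasov FBSDEs with jumps}, arXiv:2611.17087 (2026).
\bibitem{GS} {\sc L. Gonon and C. Schwab}, {\em Deep ReLU neural networks overcome the curse of dimensionality for partial integrodifferential equations}, arXiv:2102.11707 (2021).
\bibitem{HL} {\sc J. Han and J. Long}, {\em Convergence of the deep BSDE method for coupled FBSDEs}, Probab. Uncertain. Quant. Risk, 5 (2020), pp. 1--33.
\bibitem{Heinrich} {\sc S. Heinrich}, {\em Monte Carlo complexity of global solution of integral equations}, J. Complexity, 14 (1998), pp. 151--175.
\bibitem{HJKN} {\sc M. Hutzenthaler, A. Jentzen, T. Kruse, and T. A. Nguyen}, {\em Overcoming the curse of dimensionality in the numerical approximation of backward stochastic differential equations}, arXiv:2108.10602 (2021).
\bibitem{HN} {\sc M. Hutzenthaler and T. A. Nguyen}, {\em Multilevel Picard approximations for high-dimensional decoupled forward-backward stochastic differential equations}, arXiv:2204.08511 (2022).
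\bibitem{HN2} {\sc M. Hutzenthaler and T. A. Nguyen}, {\em Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton--Jacobi--Bellman equation of a stochastic control problem}, arXiv:2506.23969 (2025).
\bibitem{JM} {\sc E. R. Jakobsen and S. Mazid}, {\em A deep BSDE approximation of nonlinear integro-PDEs with unbounded nonlocal operators}, arXiv:2407.09284 (2024).
\bibitem{LP} {\sc G. Last and M. Penrose}, {\em Lectures on the Poisson Process}, Cambridge University Press, 2018.
\bibitem{MWZZ} {\sc J. Ma, Z. Wu, D. Zhang, and J. Zhang}, {\em On well-posedness of forward-backward SDEs---a unified approach}, Ann. Appl. Probab., 25 (2015), pp. 2168--2214.
\bibitem{NY} {\sc A. S. Nemirovsky and D. B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NNS} {\sc A. Neufeld, T. A. Nguyen, and P. Schmocker}, {\em Multilevel Picard approximations for McKean--Vlasov stochastic differential equations with jumps}, arXiv:2610.10863 (2026).
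\bibitem{NNW} {\sc A. Neufeld, T. A. Nguyen, and S. Wu}, {\em Deep ReLU neural networks overcome the curse of dimensionality when approximating semilinear partial integro-differential equations}, arXiv:2310.15581 (2023).
\bibitem{NW} {\sc A. Neufeld and S. Wu}, {\em Multilevel Picard approximation algorithm for semilinear partial integro-differential equations and its complexity analysis}, arXiv:2205.09639 (2022).
\bibitem{Situ} {\sc R. Situ}, {\em Theory of Stochastic Differential Equations with Jumps and Applications}, Springer, 2005.
\bibitem{TL} {\sc S. Tang and X. Li}, {\em Necessary conditions for optimal control of stochastic systems with random jumps}, SIAM J. Control Optim., 32 (1994), pp. 1447--1475.
\bibitem{WWLGF} {\sc W. Wang, J. Wang, J. Li, F. Gao, and Y. Fu}, {\em Deep learning numerical methods for high-dimensional fully nonlinear PIDEs and coupled FBSDEs with jumps}, arXiv:2301.12895 (2023).
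\bibitem{Wu} {\sc Z. Wu}, {\em Fully coupled FBSDE with Brownian motion and Poisson process in stopping time duration}, J. Aust. Math. Soc., 74 (2003), pp. 249--266.
\end{thebibliography}
\end{document}
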